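\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\bm{\epsilon}}
\newcommand{\dd}{\bm{\delta}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for the Lion Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jiang and Zhang (2025): on smooth non-convex problems in dimension $d$, the Lion optimizer with weight decay converges at the rate $\OO(d^{1/2}T^{-1/4})$ in $T$ iterations. The proof uses no recursion for the momentum error and no potential function. It reads the vector whose sign Lion follows as a weighted mini-batch of old gradients, and it needs only two numbers about this mini-batch: the mean age of its gradients and the sum of its squared weights. The same identity yields the rate $\OO(d^{1/2}T^{-1/3})$ with variance reduction, and the rates $\OO(d^{1/2}(nT)^{-1/4})$ and $\OO(d^{1/2}(nT)^{-1/3})$ on $n$ nodes.
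\end{abstract}

\section{Introduction}
The Lion optimizer~\citep{chen2023} stores a moving average $\m_t$ of stochastic gradients, mixes it with the newest gradient to form a second vector $\vv_t$, and steps against the sign of $\vv_t$ with decoupled weight decay. We study it on the problem
\begin{align}\label{problem}
\min_{\x\in\R^d} f(\x),
\end{align}
where $f$ is smooth, possibly non-convex, and accessible through unbiased stochastic gradients $\nabla f(\x;\xi)$.

\citet[Theorem~1]{jiang2025} prove that Lion drives the average $\ell_1$-norm of the gradient down at the rate $\OO(d^{1/2}T^{-1/4})$. A standard descent inequality reduces this to bounding the error $\vv_t-\nabla f(\x_t)$, and most of the work lies in that bound. They derive two second-moment recursions, for the errors of $\m_t$ and of $\vv_t$, each through Young's inequality with its own parameter. They then sum the first, substitute it into the second, and apply Jensen's inequality over time.

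We show that these steps can all be dropped. The vector $\vv_t$ is an average of past stochastic gradients with deterministic weights. Its noise is therefore that of a weighted mini-batch, and its bias is at most the change of the gradient per step times the mean age of the mini-batch. Neither fact depends on how the average is computed, so the error of $\m_t$ never has to be considered.

We make the following contributions.
\begin{itemize}
\item We prove the theorem of Jiang and Zhang, over its whole parameter range and with explicit constants, from the descent inequality and one identity. The complete proof is in Appendices~\ref{app:lem} and~\ref{app:main} and takes about a page.
\item We obtain their variance reduced and distributed rates (their Theorems~2--4) from the same identity. Variance reduction replaces the mean age in the bias by its square root, and $n$ nodes divide the variances by $n$.
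\end{itemize}

\section{Related work}
We first discuss the known guarantees for Lion, and then the techniques that have been used to control momentum.

\subsection{Convergence guarantees for the Lion optimizer}
\citet{chen2024} interpret Lion as a method for minimizing $f$ over the box $\|\x\|_\infty\le1/\lambda$, where $\lambda$ is the weight decay. \citet{dong2024} obtain the rate $\OO(d^{1/2}T^{-1/4})$ when both momentum parameters are of order $T^{-1/2}$ in the convention of Algorithm~\ref{alg}. \citet{jiang2025} allow $\beta_2^2\le\beta_1\le\sqrt{\beta_2}$ and avoid a coercivity assumption, which the revised version of \citet{dong2024} also avoids. We use their observation that $\|\x_t\|_\infty\le\eta t$, and include its one-line proof.

\citet{yu2026} treat heavy-tailed noise and generalized smoothness by means of new martingale concentration inequalities. They already remove the condition $\beta_1\ge\beta_2^2$ and relax the conditions on $\lambda$ and $\x_1$. \citet{bolatov2026} analyze, also under heavy-tailed noise, a method that contains Lion as a special case. We stay in the finite-variance setting, where our aim is a simpler argument for the known rates.

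\subsection{Analysis of momentum in sign-based and normalized methods}
The standard short argument is that of \citet{cutkosky2020} for normalized SGD. They derive a recursion for $\m_t-\nabla f(\x_t)$, unroll it, and bound three geometric sums. \citet{he2025} instead combine a one-step error recursion with the descent inequality in a potential function. Both arguments concern the stored average $\m_t$, so for Lion they have to be followed by a passage from $\m_t$ to $\vv_t$.

Expanding momentum as a sum of past gradients, and separating noise from staleness, is an older idea. \citet{bernstein2018} use it for Signum, with growing batches and a warm-up period, and \citet{defossez2022} use such an expansion for Adam. When $\beta_1\ge\beta_2$, the weights of Lion are those of quasi-hyperbolic momentum~\citep{ma2019}. When $\beta_1=\beta_2$, the three terms of our identity~\eqref{identity} agree, after summation by parts, with those that Cutkosky and Mehta reach by unrolling. Our simplification is to write this identity directly for $\vv_t$ with unspecified weights. The two momentum parameters are then handled at once, and a single quantity, the mean age, bounds both the staleness and the effect of the initialization.

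\section{Convergence analysis in the centralized setting}
We state the assumptions, then the main theorem, and then its variance reduced counterpart. Throughout, $\|\cdot\|$ is the Euclidean norm, $\sign$ acts on each coordinate with $\sign(0)=0$, the point $\x_1$ is deterministic, and all samples are independent.

\subsection{Assumptions}
The assumptions are those of \citet{jiang2025}. The second is needed only for variance reduction.

\begin{ass}[Smoothness]\label{a:smooth}
For all $\x,\y$, $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$.
\end{ass}

\begin{ass}[Average smoothness]\label{a:avg}
For all $\x,\y$, $\E_\xi\|\nabla f(\x;\xi)-\nabla f(\y;\xi)\|^2\le L^2\|\x-\y\|^2$.
\end{ass}

\begin{ass}[Noise]\label{a:noise}
For all $\x$, $\E_\xi\nabla f(\x;\xi)=\nabla f(\x)$ and $\E_\xi\|\nabla f(\x;\xi)-\nabla f(\x)\|^2\le\sigma^2$.
\end{ass}

\begin{ass}[Initial gap]\label{a:gap}
$f(\x_1)-\inf_\x f(\x)\le\Delta_f<\infty$.
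\end{ass}

\subsection{Convergence rate of the original Lion optimizer}
Lion is Algorithm~\ref{alg}~(v1). We extend its sequences to the past by setting
\[
\x_s=\x_1,\qquad \g_s=\g_1\qquad\text{for } s\le0 .
\]
The following lemma is all that we need to know about the two momentum updates.

\begin{algorithm}[t]
\caption{Lion, without (v1) and with (v2) variance reduction}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_1$, $\beta_1\in[0,1]$, $\beta_2\in(0,1]$, $\eta>0$, $\lambda\ge0$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE $\g_t=\nabla f(\x_t;\xi_t)$
\IF{$t=1$}
\STATE $\vv_1=\m_1=\g_1$
\ELSE
\STATE $\vv_t=(1-\beta_1)\m_{t-1}+\beta_1\g_t$
\STATE (v1) $\m_t=(1-\beta_2)\m_{t-1}+\beta_2\g_t$
\STATE (v2) $\m_t=(1-\beta_2)(\m_{t-1}+\cc_t)+\beta_2\g_t$, where $\cc_t=\g_t-\nabla f(\x_{t-1};\xi_t)$
\ENDIF
\STATE $\x_{t+1}=\x_t-\eta(\sign(\vv_t)+\lambda\x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

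\begin{lem}\label{lem}
There are weights $p_0,p_1,\ldots\ge0$ with sum $1$, depending only on $\beta_1$ and $\beta_2$, such that Lion~(v1) satisfies $\vv_t=\sum_{k\ge0}p_k\g_{t-k}$ for all $t\ge1$, and
\[
\mu:=\sum_{k\ge0}k\,p_k\le\frac1{\beta_2},\qquad
\nu^2:=\sum_{k\ge0}p_k^2\le\beta_1^2+\beta_2 .
\]
\end{lem}

Thus $\vv_t$ is a mini-batch gradient of mean age $\mu$ and effective size $1/\nu^2$. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}, \ref{a:noise} and~\ref{a:gap} hold, and suppose that
\begin{align}\label{cond}
0\le\beta_1\le\sqrt{\beta_2},\qquad \lambda\le\frac1{2\eta T},\qquad \|\x_1\|_\infty\le\eta .
\end{align}
Then Lion~(v1) satisfies
\begin{align}\label{bound}
\frac1T\sum_{t=1}^T\E\|\nabla f(\x_t)\|_1
\le\frac{2\Delta_f}{\eta T}+\frac{12L\eta d}{\beta_2}
+4\sigma\sqrt d\left(\sqrt{2\beta_2}+\frac1{\beta_2T}\right).
\end{align}
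In particular, for $\beta_2=\Theta(T^{-1/2})$ and $\eta=\Theta(d^{-1/2}T^{-3/4})$ the right side is $\OO(d^{1/2}T^{-1/4})$. For $\beta_2=T^{-1/2}$ and $\eta=d^{-1/2}T^{-3/4}$ it is at most $(2\Delta_f+12L+10\sigma)\,d^{1/2}T^{-1/4}$.
\end{theorem}

\noindent\textbf{Remark:} This contains Theorem~1 of \citet{jiang2025}, who write $\OO(\cdot)$ for the exact orders of $\beta_2$ and $\eta$. Their additional condition $\beta_1\ge\beta_2^2$ pays for a factor $1/\beta_1$ from Young's inequality, which does not arise here. The condition $\beta_1\le\sqrt{\beta_2}$ keeps the effective batch size at least $1/(2\beta_2)$.

\medskip
\noindent\textbf{Remark:} The proof bounds the left side of~\eqref{bound} in terms of $\mu$ and $\nu$ for arbitrary deterministic weights; see~\eqref{general}. It therefore applies unchanged to mixtures of several moving averages, or to a sliding window of $K$ gradients, for which $\mu=(K-1)/2$ and $\nu^2=1/K$.

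\subsection{Convergence rate with variance reduction}
Version~(v2), proposed by \citet{jiang2025}, adds the STORM correction $\cc_t$ of \citet{cutkosky2019}. In this version we allow $\g_1$ to be the mean of any number $B_0\ge1$ of stochastic gradients at $\x_1$. The corrections turn the staleness into a sum of orthogonal terms, so that it grows like $\sqrt\mu$ instead of $\mu$.

\begin{theorem}\label{thm:vr}
Let Assumptions~\ref{a:avg}, \ref{a:noise}, \ref{a:gap} and condition~\eqref{cond} hold. For $\beta_2=\Theta(T^{-2/3})$ and $\eta=\Theta(d^{-1/2}T^{-2/3})$, Lion~(v2) satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\x_t)\|_1=\OO\left(\frac{d^{1/2}}{T^{1/3}}\right).
\]
\end{theorem}

\noindent\textbf{Remark:} This contains Theorem~2 of \citet{jiang2025}, which also asks for $\beta_1\ge\beta_2$ and a first batch of order $T^{1/3}$.

\section{Convergence analysis in the distributed setting}
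Now let $f=\frac1n\sum_{j=1}^nf_j$, where node $j$ samples stochastic gradients of $f_j$ independently of the other nodes. No similarity between the $f_j$ is assumed. Each node forms $\g_t^j$, $\cc_t^j$, $\m_t^j$ and $\vv_t^j$ from its own samples as in Algorithm~\ref{alg}, and the common iterate is updated with the sign of $\vv_t=\frac1n\sum_j\vv_t^j$. In the distributed version of~(v2), \citet{jiang2025} also add $(1-\beta_1)\cc_t^j$ to $\vv_t^j$. The next result holds with or without this term.

\begin{theorem}\label{thm:dist}
Let every $f_j$ satisfy Assumption~\ref{a:noise}, let $f$ satisfy Assumption~\ref{a:gap}, and let~\eqref{cond} hold.
\begin{enumerate}
\item If every $f_j$ satisfies Assumption~\ref{a:smooth}, $T\ge n$, $\beta_2=\Theta(n^{1/2}T^{-1/2})$ and $\eta=\Theta(n^{1/4}d^{-1/2}T^{-3/4})$, then distributed Lion~(v1) satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\x_t)\|_1=\OO\left(\frac{d^{1/2}}{(nT)^{1/4}}\right).
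\]
\item If every $f_j$ satisfies Assumption~\ref{a:avg}, $T\ge n^2$, $\beta_2=\Theta(n^{1/3}T^{-2/3})$ and $\eta=\Theta(n^{1/3}d^{-1/2}T^{-2/3})$, then distributed Lion~(v2) satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\x_t)\|_1=\OO\left(\frac{d^{1/2}}{(nT)^{1/3}}\right).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} These two statements contain Theorems~3 and~4 of \citet{jiang2025}. We do not treat their variants with sign compression in both directions.

\section{Conclusion}
Lion is sign descent on a weighted mini-batch of old gradients. Its $\OO(d^{1/2}T^{-1/4})$ rate follows from the mean age and the effective size of that mini-batch, without tracking how the error evolves from one step to the next. The same description accounts for the gains from variance reduction and from averaging over nodes.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lem}
The sum $\sum_{k\ge0}\beta_2(1-\beta_2)^k\g_{t-k}$ equals $\g_1$ at $t=1$ and obeys the update of $\m_t$, so it equals $\m_t$. Hence $\vv_t=\sum_kp_k\g_{t-k}$, both sides being $\g_1$ at $t=1$, with
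\[
p_0=\beta_1,\qquad p_k=(1-\beta_1)\beta_2(1-\beta_2)^{k-1}\quad(k\ge1).
\]
This is a mixture of the point mass at $0$ and the geometric distribution of mean $1/\beta_2$, so $\mu\le1/\beta_2$. Since $p_k\le\beta_2$ for $k\ge1$, we also have $\nu^2\le\beta_1^2+\beta_2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\nabla_t=\nabla f(\x_t)$, $\ee_t=\g_t-\nabla_t$ and $\rho=2\eta\sqrt d$.

\paragraph{Descent.}
Since $0\le\eta\lambda\le1$, we have $\|\x_{t+1}\|_\infty\le\|\x_t\|_\infty+\eta$. So for $t\le T$ we get $\lambda\|\x_t\|_\infty\le\lambda\eta t\le\frac12$, and thus $\|\x_{t+1}-\x_t\|\le\rho$. Any reals $a,b$ satisfy
\[
a\sign(b)=|b|+(a-b)\sign(b)\ge|a|-2|a-b| .
\]
Smoothness, this inequality in each coordinate, and $2\eta\|\cdot\|_1\le\rho\|\cdot\|$ give
\begin{equation}\label{descent}
\begin{aligned}
f(\x_{t+1})-f(\x_t)
&\le-\eta\langle\nabla_t,\sign(\vv_t)+\lambda\x_t\rangle+\frac{L\rho^2}2\\
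&\le-\frac\eta2\|\nabla_t\|_1+\rho\|\vv_t-\nabla_t\|+\frac{L\rho^2}2 .
\end{aligned}
\end{equation}

\paragraph{Error of the mini-batch.}
By Lemma~\ref{lem}, and because $\ee_s=\ee_1$ for $s\le0$,
\begin{align}\label{identity}
\vv_t-\nabla_t
=\underbrace{\sum_{k\ge0}p_k(\nabla_{t-k}-\nabla_t)}_{\text{staleness}}
+\underbrace{\sum_{k<t}p_k\ee_{t-k}}_{\text{noise}}
+\underbrace{\sum_{k\ge t}p_k\,\ee_1}_{\text{initialization}} .
\end{align}
The first term has norm at most $L\rho\mu$, since $\|\x_{t-k}-\x_t\|\le k\rho$. The second has mean square at most $\sigma^2\nu^2$, since $\ee_1,\dots,\ee_t$ are martingale differences and hence orthogonal in expectation. The third has expected norm at most $\sigma\sum_{k\ge t}p_k$, and summing this over $t$ counts each $p_k$ at most $k$ times. Therefore
\[
\frac1T\sum_{t=1}^T\E\|\vv_t-\nabla_t\|\le L\rho\mu+\sigma\nu+\frac{\sigma\mu}T .
\]
Now sum~\eqref{descent} over $t\le T$, use Assumption~\ref{a:gap}, take expectations and divide by $\eta T/2$:
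\begin{align}\label{general}
\frac1T\sum_{t=1}^T\E\|\nabla_t\|_1
\le\frac{2\Delta_f}{\eta T}+4L\eta d\,(1+2\mu)+4\sigma\sqrt d\left(\nu+\frac\mu T\right).
\end{align}
Inserting $\mu\le1/\beta_2$, $1\le1/\beta_2$ and $\nu\le\sqrt{2\beta_2}$ gives~\eqref{bound}. The last two claims follow by substitution, using $4(\sqrt2+1)<10$. \qed

\section{Proof of Theorem~\ref{thm:vr}}\label{app:vr}
Assumptions~\ref{a:avg} and~\ref{a:noise} imply Assumption~\ref{a:smooth} by Jensen's inequality, so~\eqref{descent} still holds. Put $\cc_s=\mathbf 0$ for $s\le1$, and define
\[
\dd_s=\nabla_s-\nabla_{s-1},\qquad q_k=\sum_{i>k}p_i=(1-\beta_1)(1-\beta_2)^k .
\]
The staleness term in~\eqref{identity} equals $-\sum_{k\ge0}q_k\dd_{t-k}$. In version~(v2), each correction $\cc_{t-k}$ with $k\ge1$ enters $\m_{t-1}$ with weight $(1-\beta_2)^k$, and so enters $\vv_t$ with weight $q_k$. Thus~\eqref{identity} holds with its staleness term replaced by
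\begin{align}\label{vrterm}
-q_0\dd_t+\sum_{k\ge1}q_k(\cc_{t-k}-\dd_{t-k}).
\end{align}
The vectors $\cc_s-\dd_s$ are martingale differences, and $\E\|\cc_s-\dd_s\|^2\le\E\|\cc_s\|^2\le L^2\rho^2$ by Assumption~\ref{a:avg}. Since $\|\dd_t\|\le L\rho$ and $\sum_kq_k^2\le\sum_kq_k=\mu$, the expected norm of~\eqref{vrterm} is at most $L\rho(1+\sqrt\mu)$. The other two terms are bounded as before, for any $B_0\ge1$. Hence~\eqref{general} becomes
\begin{align}\label{vrbound}
\frac1T\sum_{t=1}^T\E\|\nabla_t\|_1
\le\frac{2\Delta_f}{\eta T}+4L\eta d\,(3+2\sqrt\mu)+4\sigma\sqrt d\left(\nu+\frac\mu T\right).
\end{align}
For the stated parameters, $\mu=\OO(T^{2/3})$ and $\nu=\OO(T^{-1/3})$, so every term is $\OO(d^{1/2}T^{-1/3})$. \qed

\section{Proof of Theorem~\ref{thm:dist}}
In both parts $f$ is $L$-smooth. The momentum updates are linear, so the node averages $\g_t,\cc_t,\m_t,\vv_t$ obey the same updates as on a single node. Given the past, the nodes are independent, and averaging divides the variance bounds by $n$.

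\paragraph{Part 1.}
Theorem~\ref{thm:main} applies with $\sigma/\sqrt n$ in place of $\sigma$. Put $r=(nT)^{-1/4}$. Then $\beta_2=\Theta(nr^2)$, $\eta\sqrt d=\Theta(\beta_2r)$ and $\beta_2T=\Theta(r^{-2})$, so every term of~\eqref{bound} is $\OO(r\sqrt d)$.

\paragraph{Part 2.}
Now also $\E\|\cc_s-\dd_s\|^2\le L^2\rho^2/n$. If $\vv_t^j$ receives the extra correction, the first term of~\eqref{vrterm} becomes $q_0(\cc_t-\dd_t)$, whose expected norm is still at most $L\rho$. In either case, the argument of Appendix~\ref{app:vr} gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla_t\|_1
\le\frac{2\Delta_f}{\eta T}+4L\eta d\left(3+\frac2{\sqrt{n\beta_2}}\right)
+4\sigma\sqrt{\frac dn}\left(\sqrt{2\beta_2}+\frac1{\beta_2T}\right).
\]
Put $r=(nT)^{-1/3}$. Then $\beta_2$ and $\eta\sqrt d$ are $\Theta(nr^2)$, and $\beta_2T=\Theta(1/r)$. Moreover, $nr\le1$ because $T\ge n^2$. So every term is $\OO(r\sqrt d)$. \qed

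\end{document}
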